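\documentclass[aip,onecolumn,amsmath,amssymb]{revtex4-2}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\Pw}{\mathcal{P}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{Minimum power for holding partial synchrony in the weakly coupled, time-delayed mean-field Kuramoto model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how small the mean square of a common input can be if it holds the order parameter of identical delay-coupled Kuramoto oscillators at a level $\rho\in(0,1)$. We use the mean-field equation, let the ratio of the coupling strength $\epsilon$ to the natural frequency tend to zero with the phase lag and the scaled delay $\epsilon\tau$ fixed, and then let the tolerance tend to zero. On the Ott--Antonsen manifold, we find the exact minimum over all inputs for every delay and attain it by a delay-free feedback. The in-phase feedback of Fujii \textit{et al.} is optimal there up to a factor $1+O((\epsilon\tau)^2)$, but it loses an unbounded factor along a sequence of long delays. We then allow every phase distribution whose atoms have mass below $(1-\rho)/2$. If $\epsilon\tau$ is below a threshold depending only on $\rho$, the infimum over distributions and inputs is exactly the smaller of two explicit values, which belong to the Poisson kernel and to two equal clusters. The proof rests on a stability estimate for an overdetermined boundary problem in the hyperbolic plane. An example shows that the restriction on $\epsilon\tau$ cannot be dropped.
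\end{abstract}

\maketitle

{\bf
A population of oscillators can be kept halfway between order and disorder by a signal sent to all its members, but the signal must usually stay on forever. Its average power is therefore a basic measure of the controller. For weakly coupled identical oscillators with a transmission delay, we compute the least power that any controller needs when the phases have the distribution commonly assumed in control design. We also show that this distribution is one of two extremes. For short delays, no population without a large cluster is cheaper to hold than the better of the two.
}

\section{Introduction}

The Kuramoto model is the standard setting for studying how synchronization arises and how it can be steered~\cite{Kuramoto}. A common method of steering is to measure the mean field and feed a function of it back to all oscillators. Such feedback can suppress a collective rhythm or stabilize a partially coherent state~\cite{Tukhlina,Sieber,Ozawa}.

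Transmission delays change this problem, since they shift the collective frequency and allow coherence and incoherence to coexist~\cite{Yeung}. Their leading effect beyond a phase lag can be written as a three-body interaction~\cite{Bick,FujiiEmergence,Smirnov}. Fujii, Moriam\'e, Lucas, Nakao, and Carletti~\cite{Source} combined this description with the Ott--Antonsen (OA) ansatz~\cite{OA} and averaging. They designed feedback of the form $u=D(R)\cos\Psi$, where $Re^{i\Psi}$ is the order parameter, that stabilizes any level $R=\rho$ in their reduced equation. We call this form in-phase feedback.

Their result leaves two possible ways of holding the same level more cheaply. One could use another input, perhaps with memory or with access to every phase. One could also start from another distribution of phases. The second possibility is real because identical oscillators have constants of motion~\cite{WS} and are not attracted to the Poisson kernels that form the OA manifold. Minimum-power inputs are known for the entrainment of uncoupled oscillators~\cite{Harada,Zlotnik}. For coupled populations, control cost and minimum time have recently been explored computationally~\cite{Luo,OKeeffe}. We know of no sharp lower bound over all inputs for holding a delay-coupled population at an intermediate level.

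Here we obtain such bounds for the mean-field equation, in the limit of weak coupling and small tolerance. Theorem~\ref{thm:poisson} gives the minimum power on the OA manifold for every delay. Theorem~\ref{thm:main}, our main result, treats all distributions without large atoms when the product of coupling and delay is small. It shows that the optimization over distributions and inputs reduces exactly to a choice between the Poisson kernel and two equal clusters.

We rely on the M\"obius description of identical oscillators~\cite{WS,MMS} and on its interpretation in hyperbolic geometry by Chen, Engelbrecht, and Mirollo~\cite{CEM}. The potential used below is the one whose minimum is the conformal barycenter~\cite{DE}. Departure from the OA manifold is measured by the second circular cumulant, as in Ref.~\onlinecite{Tyulkina}. The extremal distributions solve an overdetermined problem of Serrin's type~\cite{Serrin}, whose bounded solution domains in hyperbolic space are known to be balls~\cite{KP}. We need a quantitative statement that remains valid for arbitrarily long domains. We prove it with an auxiliary superharmonic function, in the spirit of Weinberger~\cite{Weinberger}.

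Section~\ref{sec:model} defines the model and the power. Section~\ref{sec:averaged} describes the motions with constant $R$. Section~\ref{sec:control} proves the two theorems, and Sec.~\ref{sec:examples} compares them with in-phase feedback and gives a counterexample at a long delay. Conclusions are drawn in Sec.~\ref{sec:conclusion}. Two lemmas are proved in the appendices.

\section{Time-delayed Kuramoto model and input power}
\label{sec:model}

Let the initial values of $e^{i\theta}$ be distributed according to a probability measure $\mu$ on the unit circle. Each phase obeys
\begin{equation}
\dot\theta(t)=\omega_0+\epsilon\im\big(z(t-\tau)e^{-i\theta(t)}\big)+\epsilon u(t)\sin\theta(t),
\label{eq:model}
\end{equation}
where $z=Re^{i\Psi}$ is the population mean of $e^{i\theta}$ and the input $u$ is real. For $t\le0$ we take $z(t)=z(0)e^{i\omega_0t}$. Equation~\eqref{eq:model} is the $N\to\infty$ form of the model in Ref.~\onlinecite{Source}. It also describes $N$ oscillators exactly if the self-coupling term, which that reference omits, is included.

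We put
\begin{equation}
\kappa=\epsilon\tau,\qquad \phi=\omega_0\tau \pmod{2\pi},\qquad \nu=\omega_0/\epsilon,
\end{equation}
and fix a target $\rho\in(0,1)$. We call $\mu$ \emph{admissible} if each of its atoms has mass less than $(1-\rho)/2$. This covers every density, as well as any $N>2/(1-\rho)$ distinct phases.

The least power needed to hold the target within a tolerance $\delta$ is
\begin{equation}
\Pw_{\nu,\delta}(\mu)=\inf\Big\{\limsup_{T\to\infty}\frac1T\int_0^Tu^2\,dt\ :\ u\in L^2_{\rm loc},\ \limsup_{t\to\infty}|R(t)-\rho|\le\delta\Big\}.
\end{equation}
The infimum is over signals, so it bounds the power of any controller, whatever that controller measures or remembers. We study
\begin{equation}
\Pw(\mu)=\lim_{\delta\to0}\ \liminf_{\nu\to\infty}\ \Pw_{\nu,\delta}(\mu),
\label{eq:power}
\end{equation}
with $\kappa>0$ and $\phi$ fixed. Our upper bounds also hold with $\limsup$ in place of $\liminf$. The delayed term is not expanded in $\kappa$.

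The results are expressed through the functions
\begin{equation}
F_a(y)=\big|e^{-i(\phi+ay)}-iy\big|^2=1+y^2+2y\sin(\phi+ay),\qquad m(a)=\min_{y\in\mathbb R}F_a(y),
\end{equation}
and the constants
\begin{equation}
b_1=\frac{1+\rho^2}{2},\qquad b_2=\rho^2,\qquad \Pw_j=2\rho^2\,m(\kappa b_j)\quad(j=1,2).
\end{equation}
The index $j$ counts the peaks of the corresponding distribution.

\section{Averaged dynamics at a fixed synchronization level}
\label{sec:averaged}

\subsection{Motion in the hyperbolic plane}

Let $s=\epsilon t$, with a prime denoting $d/ds$. Write $\zeta=e^{i(\theta-\omega_0t)}$, and let $w=Re^{i\psi}$ be its mean. Equation~\eqref{eq:model} becomes
\begin{equation}
\zeta'=\tfrac12(h-\bar h\zeta^2),\qquad h(s)=e^{-i\phi}w(s-\kappa)-v(s),
\label{eq:rot}
\end{equation}
with $v=ue^{-i\nu s}$. By the \emph{averaged equation} we mean Eq.~\eqref{eq:rot} with an arbitrary complex input $v$.

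For $p$ in the unit disk, put $q=1-|p|^2$ and
\[
M_p(\xi)=\frac{\xi+p}{1+\bar p\xi}=p+\frac{q\,\xi}{1+\bar p\xi}.
\]
With $\partial=\partial/\partial p$, we have $q\,\partial M_p=1-\bar pM_p$ and $q\,\bar\partial M_p=pM_p-M_p^2$. Hence the solution starting at $\xi$ is $\zeta=e^{i\alpha}M_p(\xi)$, where~\cite{WS,MMS}
\begin{equation}
\frac{2p'}{q}=e^{-i\alpha}h,\qquad \alpha'=\frac{2\im(\bar pp')}{q},\qquad p(0)=\alpha(0)=0 .
\label{eq:mobius}
\end{equation}
We give the disk the hyperbolic metric $d\ell=2|dp|/q$ and write tangent vectors as complex numbers in the orthonormal frame parallel to the axes. The velocity of $p$ is then $e^{-i\alpha}h$, the gradient is $\nabla=q\bar\partial$, and the Laplacian is $\Delta=q^2\partial\bar\partial$. By Stokes' theorem, $\alpha$ increases around a counterclockwise Jordan curve by the enclosed area.

Suppose that $\mu$ is not a point mass, and define
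\begin{gather}
W=\int M_p\,d\mu,\qquad R=|W|<1,\qquad c=\int(M_p-W)^2d\mu,\qquad g=\frac{c\,\bar W}{(1-R^2)W},\\
H=\int\log\frac{|1+\bar p\xi|^2}{q}\,d\mu(\xi),\qquad V=H+\log(1-R^2).
\end{gather}
Thus $w=e^{i\alpha}W$. The quantities $Wg$ and $|g|^2$ extend smoothly over the zeros of $W$. We record three facts.

(i) Since $\int|M_p-W|^2d\mu=1-R^2$, we have $|g|\le1$. Equality forces the support to lie on a line, and hence to consist of two points. For two equal atoms, $g=-1$ wherever $W\ne0$.

(ii) We have $c=q^2\overline{Q(p)}$, where $Q=-dG/dp-G^2$ and $G(p)=\int\bar\xi(1+p\bar\xi)^{-1}d\mu$ are holomorphic. Solving $dG/dp=-G^2$ shows that $Q\equiv0$ exactly when the $n$th moment of $\mu$ is the $n$th power of its mean for all $n\geq1$, that is, when $\mu$ is a Poisson kernel.

(iii) The function $H$ is an average of Busemann functions, so it is geodesically convex and $1$-Lipschitz. Along a ray ending at a point $p_\infty$ of the unit circle, its slope tends to $1-2\mu(\{-p_\infty\})$. A sublevel set of $H$ can therefore accumulate at $p_\infty$ only if $\mu(\{-p_\infty\})\ge1/2$.

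The derivatives of $M_p$ give $q\,\partial W=1-\bar pW$ and $q\,\bar\partial W=pW-W^2-c$. Direct differentiation then yields
\begin{equation}
\nabla H=W,\quad \Delta H=1,\quad \nabla R^2=(1-R^2)W(1-g),\quad \nabla V=Wg,\quad \Delta V=-|g|^2 .
\label{eq:identities}
\end{equation}
For the last identity, we use $\partial\bar Q=0$ to write
\[
\Delta V=c\,\partial\frac{q\bar W}{1-R^2}
=c\left(\frac{-\bar W^2-\bar c}{1-R^2}+\frac{(1-R^2)\bar W^2-R^2\bar c}{(1-R^2)^2}\right)=-\frac{|c|^2}{(1-R^2)^2}.
\]

\subsection{The level curve}

Holding $R=\rho$ confines $p$ to the set $\Gamma=\{R=\rho\}$. On this set we define
\begin{equation}
\gamma=\arg(1-g),\qquad e_1=\frac{1-\rho^2}{2}\re(ge^{-i\gamma}),\qquad e_2=\frac{1-\rho^2}{2}\,\frac{1-|g|^2}{|1-g|}.
\end{equation}

\begin{lemma}\label{lem:curve}
For admissible $\mu$, the set $\Gamma$ is a smooth Jordan curve bounding $\Omega=\{R<\rho\}$. If $p$ moves along $\Gamma$ with signed counterclockwise speed $\rho\,y(s)$, then
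\begin{equation}
h=i\rho y\,e^{i(\psi+\gamma)},\qquad \psi'=y\beta,\qquad \beta=b_1\cos\gamma+e_1=b_2\cos\gamma+e_2 .
\label{eq:motion}
\end{equation}
Here $|\gamma|<\pi/2$ and $|\beta|,|e_1|,|e_2|\le1$. With $A$ the area of $\Omega$,
\begin{equation}
\oint\sin\gamma\,d\ell=0,\quad \oint\cos\gamma\,d\ell=\frac A\rho,\quad
\oint e_1\,d\ell=-\frac{1-\rho^2}{2\rho}\int_\Omega|g|^2dA,\quad \oint e_2\,d\ell=2\pi\rho .
\label{eq:integrals}
\end{equation}
\end{lemma}

\noindent\textit{Proof.}
As $p$ tends to a point $p_\infty$ of the unit circle, $M_p(\xi)\to p_\infty$ for $\xi\ne-p_\infty$. Hence $\liminf R\ge1-2\mu(\{-p_\infty\})>\rho$, and $\{R\le\rho\}$ is compact. By (iii), $H$ has a minimum, and the zeros of $W$ form a convex set. By (i), $|g|<1$. At a zero of $W$ we have $q\,dW=dp-c\,d\bar p$ with $|c|<1$. The zero is therefore nondegenerate, of index one, and unique. By Eq.~\eqref{eq:identities} it is the only critical point of $R^2$, so $\{R\le\rho\}$ is a smooth closed disk.

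The outer unit normal to $\Gamma$ is $e^{i\gamma}W/\rho$, which gives the formula for $h$. The mean of $\zeta^2$ is $e^{2i\psi}(\rho^2+(1-\rho^2)g)$. Averaging Eq.~\eqref{eq:rot} over the population gives the first expression for $\beta$. The second follows from $\re((1+g)e^{-i\gamma})=(1-|g|^2)/|1-g|$. The bounds follow from $|g|<1$.

The first integral vanishes because $dH/d\ell=-\rho\sin\gamma$. The next two are the divergence theorem for $\nabla H$ and $\nabla V$. Finally, $\psi=\alpha+\arg W$ increases by $A+2\pi$ in one circuit. Thus $\oint\beta\,d\ell=\rho(A+2\pi)$, which gives the fourth. \hfill$\square$

\medskip
The lemma identifies the two extreme distributions. The ratio
\begin{equation}
b_\mu=\frac{\oint\beta\,d\ell}{\oint\cos\gamma\,d\ell}
=b_2+\frac{2\pi\rho^2}{A}=b_1-\frac{1-\rho^2}{2A}\int_\Omega|g|^2dA
\label{eq:bmu}
\end{equation}
measures how strongly the mean collective frequency responds to forcing in quadrature with $w$. It always satisfies $b_2<b_\mu\le b_1$, with equality only for Poisson kernels.

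\subsection{Averaging}

By Eqs.~\eqref{eq:rot} and \eqref{eq:motion}, a motion on $\Gamma$ requires the input
\begin{equation}
v=\rho e^{i\psi}\big(e^{-i\chi}-iye^{i\gamma}\big),\qquad \chi(s)=\phi+\psi(s)-\psi(s-\kappa)
\label{eq:v}
\end{equation}
in the averaged equation. The next lemma relates such motions to real inputs in Eq.~\eqref{eq:model}. It is proved in Appendix~\ref{app:averaging}. We write $[f]_\Gamma$ for the mean of $f$ over $\Gamma$ with respect to arc length.

\begin{lemma}\label{lem:avg}
Let $\mu$ be admissible.

(a) For each $T\ge1$ there is a motion on $\Gamma$ with $y\in L^2(-\kappa,T)$ such that, as $T\to\infty$,
\[
\frac2T\int_0^T|v|^2ds\le\Pw(\mu)+o(1),\qquad \int_{-\kappa}^0y^2ds=o(T).
\]

(b) For every constant $y$,
\begin{equation}
\Pw(\mu)\le2\rho^2\big[1+y^2+2y\sin(\chi+\gamma)\big]_\Gamma,\qquad
\chi(\ell)=\phi+\frac1\rho\int_{\ell-\rho\kappa y}^{\ell}\beta\,d\ell .
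\label{eq:upper}
\end{equation}
Suppose that a smooth feedback $v=\mathcal F$ makes the set of motions on $\Gamma$ with speed $\rho y$ locally exponentially attracting in the averaged equation. Then, from nearby states, the real input $u=2\re(\mathcal Fe^{i\nu s})$ achieves this power and a vanishing tolerance as $\nu\to\infty$.
\end{lemma}

Taking $y=0$ shows that $\Pw(\mu)\le2\rho^2$.

\section{Optimal control}
\label{sec:control}

We first treat the distributions used for design in Ref.~\onlinecite{Source}, and then all admissible distributions.

\subsection{Case I: Poisson kernels}

Put $a=\kappa b_1$, let $y_*$ minimize $F_a$, and put $\chi_*=\phi+ay_*$.

\begin{theorem}\label{thm:poisson}
If $\mu$ is a Poisson kernel, including the uniform distribution, then $\Pw(\mu)=\Pw_1$ for all $\kappa>0$ and all $\phi$. For every sufficiently large fixed $K$, the delay-free feedback
\begin{equation}
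u=\big\{2\rho\cos\chi_*+K(R-\rho)\big\}\cos\Psi-2\rho\,ay_*\cos\chi_*\,\sin\Psi
\label{eq:feedback}
\end{equation}
locally stabilizes, up to rotation, the motion $w=\rho e^{ib_1y_*s}$ of the averaged equation on the OA manifold. From states near this motion, it attains the power $\Pw_1$ as $\nu\to\infty$.
\end{theorem}

\subsubsection{Lower bound}

Here $g=0$, so Eq.~\eqref{eq:motion} gives $h=w'/b_1$. On $\Gamma$ the input is therefore a linear function of the order parameter:
\[
v=\mathcal Lw:=e^{-i\phi}w(\cdot-\kappa)-w'/b_1 .
\]
At frequency $b_1y$, the symbol of $\mathcal L$ has squared modulus $F_a(y)\ge m(a)$. Take the motion from Lemma~\ref{lem:avg}(a). Let $f$ be the piecewise linear cutoff that equals $1$ on $[1,T-1]$ and vanishes outside $[0,T]$. Then $\mathcal L(fw)-fv$ is bounded in $L^2(\mathbb R)$ independently of $T$. Plancherel's theorem gives
\[
\|v\|_{L^2(0,T)}\ge\rho\sqrt{m(a)(T-2)}-O(1),
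\]
and hence $\Pw(\mu)\ge\Pw_1$.

\subsubsection{Optimal feedback}

The minimizer satisfies
\begin{equation}
y_*(1+a\cos\chi_*)=-\sin\chi_*,\qquad 1+2a\cos\chi_*\ge0 .
\label{eq:critical}
\end{equation}
The equality is the vanishing of $dF_a/dy$. It implies $F_a(y_*)=1-y_*^2(1+2a\cos\chi_*)$, so the inequality follows from $F_a(y_*)\le F_a(0)=1$ if $y_*\ne0$. If $y_*=0$, it follows from the sign of the second derivative.

The feedback \eqref{eq:feedback} equals $2\re(\mathcal Fe^{i\nu s})$ with
\[
\mathcal F=e^{i\psi}\big\{\rho\cos\chi_*(1+iay_*)+\tfrac12K(R-\rho)\big\}.
\]
The averaged closed loop is
\begin{align*}
R'&=\frac{1-R^2}{2}\big\{R(s-\kappa)\cos\chi-\rho\cos\chi_*-\tfrac12K(R-\rho)\big\},\\
\psi'&=-\frac{1+R^2}{2R}\big\{R(s-\kappa)\sin\chi+\rho\,ay_*\cos\chi_*\big\}.
\end{align*}
By Eq.~\eqref{eq:critical} it has the solution $R=\rho$, $\psi=b_1y_*s$. The characteristic determinant of the linearization, divided by $\lambda$, has the form
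\begin{equation}
\Big(\lambda+\frac{1-\rho^2}{4}K+O(1)\Big)\Big(1+a\cos\chi_*\,\frac{1-e^{-\kappa\lambda}}{\kappa\lambda}\Big)+O(1),
\label{eq:char}
\end{equation}
where the $O(1)$ terms are bounded on $\re\lambda\ge0$ independently of $K$.

The second factor has no zero in this half-plane. If $\cos\chi_*\le0$, its modulus is at least $1/2$ by Eq.~\eqref{eq:critical}. If $\cos\chi_*>0$, a zero would satisfy $|\lambda+b_1\cos\chi_*|\le b_1\cos\chi_*$. This forces $\lambda=0$, where the factor is positive. The factor tends to $1$ at infinity, so it is bounded away from zero.

For large $K$, therefore, the expression \eqref{eq:char} does not vanish on $\re\lambda\ge0$. The only characteristic root there is the simple root $0$ due to rotation. Linearized stability~\cite{Hale}, applied modulo constant shifts of $\psi$, shows that the family of rotating solutions is locally exponentially attracting. Lemma~\ref{lem:avg}(b) completes the proof of Theorem~\ref{thm:poisson}.

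\subsection{Case II: Arbitrary admissible distributions}

\begin{theorem}\label{thm:main}
Let $\rho\in(0,1)$.

(a) For all $\kappa>0$, all $\phi$, and every admissible $\mu$,
\[
\sqrt{\Pw(\mu)/(2\rho^2)}\ \ge\ \sqrt{m(\kappa b_\mu)}-2\kappa^2,\qquad\text{where } b_2<b_\mu\le b_1 .
\]

(b) For all $\kappa>0$ and all $\phi$, there are smooth positive densities whose powers have upper limit at most $\Pw_2$.

(c) There is $\kappa_0>0$, depending only on $\rho$, such that for $0<\kappa\le\kappa_0$ and all $\phi$,
\begin{equation}
\inf_{\mu\ {\rm admissible}}\Pw(\mu)=\min\{\Pw_1,\Pw_2\}.
\label{eq:main}
\end{equation}
\end{theorem}

Part (c) is stronger than (a) in two ways. It has no error term, and it excludes any gain from intermediate values of $b_\mu$, even though $m(\kappa b)$ can vanish for some $b$ strictly between $b_2$ and $b_1$. The reason is that an intermediate shape makes $\gamma$ oscillate along $\Gamma$, and the input must pay for this oscillation. We measure it by
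\[
S=\oint(1-\cos\gamma)\,d\ell .
\]
The following estimate is proved in Appendix~\ref{app:rigidity}.

\begin{lemma}\label{lem:rigid}
There is a constant $C$, depending only on $\rho$, such that every admissible $\mu$ satisfies
\begin{equation}
\Big|\oint e_j\,d\ell\Big|+\oint e_j^2\,d\ell\le CS
\label{eq:rigid}
\end{equation}
for at least one $j\in\{1,2\}$.
\end{lemma}

\subsubsection{Lower bound}

Take the motions from Lemma~\ref{lem:avg}(a). Along a subsequence $T\to\infty$, the finitely many averages over $[0,T]$ used below converge. We denote their limits by $\langle\cdot\rangle$ and the corresponding variances by $\Var$. With $k=iye^{i\gamma}$, Eq.~\eqref{eq:v} gives
\[
J:=\big\langle|e^{-i\chi}-k|^2\big\rangle\le\frac{\Pw(\mu)}{2\rho^2}\le1,\qquad\text{so that}\quad\langle y^2\rangle\le4 .
\]
For a continuous function $f$ on $\Gamma$, the function $f-[f]_\Gamma$ has a bounded primitive in arc length. Consequently,
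\begin{equation}
\langle yf\rangle=\langle y\rangle[f]_\Gamma ,
\label{eq:transport}
\end{equation}
even if the motion stops or reverses. Put $d=[1-\cos\gamma]_\Gamma\in[0,1)$ and $Y=\langle y\rangle(1-d)$. Lemma~\ref{lem:curve} and Eq.~\eqref{eq:transport} give $\langle k\rangle=iY$ and $\langle\psi'\rangle=b_\mu Y$. Since $\chi-\phi$ is the integral of $\psi'$ over a window of length $\kappa$, Fubini's theorem and Jensen's inequality give
\begin{equation}
\langle\chi\rangle=\phi+\kappa b_\mu Y,\qquad \Var\chi\le\kappa^2\Var\psi' .
\label{eq:chi}
\end{equation}
The interval $[-\kappa,0]$ contributes nothing in the limit, by Lemma~\ref{lem:avg}(a). Taylor's formula also gives $|\langle e^{i\chi}\rangle-e^{i\langle\chi\rangle}|\le\frac12\Var\chi$. As $|\psi'|\le|y|$, we obtain
\[
\sqrt J\ge\big|\langle e^{-i\chi}\rangle-iY\big|\ge\sqrt{F_{\kappa b_\mu}(Y)}-2\kappa^2,
\]
which proves (a).

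For (c) we keep the variance that this estimate discards:
\begin{equation}
\sigma^2:=\Var k=\langle y^2\rangle-Y^2\ge\Var y+\langle y\rangle^2d .
\end{equation}
Choose $j$ by Lemma~\ref{lem:rigid}, so that $|[e_j]_\Gamma|+[e_j^2]_\Gamma\le Cd$. By Eq.~\eqref{eq:motion},
\[
\psi'-b_jY=b_j(\im k-Y)+ye_j .
\]
We use Eq.~\eqref{eq:transport}, the bound $|e_j|\le1$, and the pointwise inequality $y^2\le(y-\langle y\rangle)^2+2\langle y\rangle y$. They give
\begin{align}
|Y|\,\big|\langle\psi'\rangle-b_jY\big|&\le\langle y\rangle^2\,|[e_j]_\Gamma|\le C\sigma^2,\label{eq:shift}\\
\langle y^2e_j^2\rangle&\le\Var y+2\langle y\rangle^2[e_j^2]_\Gamma\le(1+2C)\sigma^2 .
\end{align}
It follows that $\Var\psi'\le C_1\sigma^2$ with $C_1=4+4C$.

Now $J=1+Y^2+\sigma^2-2\re\langle ke^{i\chi}\rangle$, and
\[
\langle ke^{i\chi}\rangle=iY\langle e^{i\chi}\rangle+\big\langle(k-iY)(e^{i\chi}-e^{i\langle\chi\rangle})\big\rangle .
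\]
With $|Y|\le2$ and Eqs.~\eqref{eq:chi} and \eqref{eq:shift}, this yields
\begin{align}
J&\ge1+Y^2+2Y\sin\langle\chi\rangle+\sigma^2-|Y|\Var\chi-2\sigma\sqrt{\Var\chi}\notag\\
&\ge F_{\kappa b_j}(Y)+\sigma^2\big(1-2C\kappa-2C_1\kappa^2-2\sqrt{C_1}\,\kappa\big).
\end{align}
Choose $\kappa_0$ so that the last bracket is nonnegative for $\kappa\le\kappa_0$. Then $\Pw(\mu)\ge\Pw_j$, which is the lower bound in Eq.~\eqref{eq:main}.

\subsubsection{Two-peaked distributions}

For $0<r<1$, let $\mu_r$ be the equal mixture of the Poisson kernels with means $r$ and $-r$. Its image under $M_p$ is the equal mixture of the Poisson kernels with means $x_\pm=M_p(\pm r)$. Hence
\begin{equation}
W=\tfrac12(x_++x_-),\qquad c=\tfrac14(x_+-x_-)^2 .
\label{eq:mixture}
\end{equation}
On $\Gamma$ we have $g=Z^2$ with $Z=(x_+-x_-)\bar W/(2\rho\sqrt{1-\rho^2})$, and
\[
(1-\rho^2)(1-|g|)=1-\frac{|x_+|^2+|x_-|^2}{2},\qquad
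|\re Z|=\frac{\big||x_+|^2-|x_-|^2\big|}{4\rho\sqrt{1-\rho^2}}\le\frac{1-|g|}{2\rho}.
\]
Therefore $|1+g|\le1-|g|+2|\re Z|\le(1+1/\rho)(1-|g|)$. We also have $|\gamma|\le2|1+g|$ and $e_2\ge\frac12(1-\rho^2)(1-|g|)$. Since $\oint e_2\,d\ell=2\pi\rho$, the integral of $|\gamma|+|\beta-b_2|$ over $\Gamma$ is bounded independently of $r$.

As $r\to1$, $W$ tends to zero uniformly on compact parts of the real diameter, so the length of $\Gamma$ tends to infinity. Thus $[\,|\gamma|+|\beta-b_2|\,]_\Gamma\to0$, and the right-hand side of Eq.~\eqref{eq:upper} tends to $2\rho^2F_{\kappa b_2}(y)$. Choosing the minimizing $y$ proves (b). Together with Theorem~\ref{thm:poisson}, this gives the upper bound in Eq.~\eqref{eq:main} and completes the proof of Theorem~\ref{thm:main}.

\section{Comparisons and examples}
\label{sec:examples}

\subsection{Case I: Efficiency of in-phase feedback}

In the averaged equation, the feedback $u=D(R)\cos\Psi$ of Ref.~\onlinecite{Source} becomes $v=\frac12D(R)e^{i\psi}$. Suppose that it keeps a Poisson kernel at $R=\rho$. Equation~\eqref{eq:v} then requires $2\rho\cos\chi=D(\rho)$ and $y=-\sin\chi$, so $\chi$ and $y$ are constant. With $a=\kappa b_1$, the least power of such a motion over all functions $D$ is
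\begin{equation}
\Pw_{\rm in}=2\rho^2\min\{\cos^2(\phi+ay):\ y=-\sin(\phi+ay)\}.
\end{equation}

\begin{proposition}\label{prop:inphase}
If $a<1$, then $\Pw_1\le\Pw_{\rm in}\le\{1+a^2/(1-a)^2\}\Pw_1$. For all $a>0$ and $\phi$, $\Pw_1\le2\pi^2\rho^2/a^2$. If $\phi=0$ and $a\in\pi/2+2\pi\mathbb N$, then $\Pw_{\rm in}\ge\pi\rho^2/a\ge a\Pw_1/(2\pi)$.
\end{proposition}

\noindent\textit{Proof.}
Put $f(y)=y+\sin(\phi+ay)$, so that $F_a(y)=\cos^2(\phi+ay)+f(y)^2$. This shows that $\Pw_1\le\Pw_{\rm in}$. For $a<1$, the slope of $f$ is at least $1-a$. If $y_0$ is its zero, then for every $y$,
\[
|\cos(\phi+ay_0)|\le|\cos(\phi+ay)|+\frac{a}{1-a}|f(y)| ,
\]
and the Cauchy--Schwarz inequality gives the first claim. For the second, choose $y$ within $\pi/a$ of $1$ with $\sin(\phi+ay)=-1$. Then $F_a(y)=(y-1)^2$. For the third, we may take $0\le y\le1$ by symmetry. The constraint reads $\cos(a(1-y))=-y\le0$, so $\cos^2(ay)=1-y^2\ge1-y\ge\pi/(2a)$. \hfill$\square$

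\medskip
The stabilization examples in Ref.~\onlinecite{Source} have $\kappa=0.29$, $\phi=1.45\pi$, and $\rho\le0.71$, so that $a<0.22$. For these values, in the limit \eqref{eq:power}, in-phase feedback is within $8\%$ of the optimum on the OA manifold.

The distribution can matter much more. At $\rho=0.71$, evaluating the formulas gives $m(\kappa b_1)\approx3.5\times10^{-3}$ and $m(\kappa b_2)\approx1.2\times10^{-4}$. By Theorem~\ref{thm:main}(b), a population prepared with two narrow peaks can be held at this level with about one thirtieth of the power. This compares different initial populations, since no input in Eq.~\eqref{eq:model} turns one into the other.

\subsection{Case II: Failure of the two-shape formula at a long delay}

\begin{proposition}\label{prop:long}
Let $\rho^2=1/5$, $\phi=0$, and $\kappa=12$. Then $\Pw(\mu_r)<\min\{\Pw_1,\Pw_2\}$ for all sufficiently small $r>0$.
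\end{proposition}

\noindent\textit{Proof.}
We first expand Eq.~\eqref{eq:upper} at $y=y_*$ for general parameters. Equation~\eqref{eq:mixture} gives $W=p+O(r^2)$ and $c=r^2q^2+O(r^4)$, with derivatives, on compact sets. Put $\eta=(1-\rho^2)r^2$. Let $\vartheta$ be the arc length on $\Gamma$, measured from the positive real axis and rescaled to period $2\pi$. Up to $O(\eta^2)$,
\[
g=\eta e^{-2i\vartheta},\qquad\gamma=\eta\sin2\vartheta,\qquad\beta=b_1+\tfrac12(1-\rho^2)\eta\cos2\vartheta .
\]
Moreover, $d\ell/d\vartheta=2\rho/(1-\rho^2)+O(\eta)$, $A=4\pi\rho^2/(1-\rho^2)+O(\eta)$, and $\int_\Omega|g|^2dA=4\pi\rho^2r^4+O(\eta^3)$. Equation~\eqref{eq:bmu} gives $b_\mu=b_1-\eta^2/2+O(\eta^3)$. Using $[\beta]_\Gamma=b_\mu[\cos\gamma]_\Gamma$ and $[\sin\gamma]_\Gamma=0$, we find
\[
[\chi+\gamma]_\Gamma=\chi_*-\kappa y_*\eta^2\big(\tfrac12+\tfrac14b_1\big)+O(\eta^3).
\]
To first order, the fluctuation of $\chi+\gamma$ is $\frac\eta2\{3\sin2\vartheta-\sin2(\vartheta-\vartheta_0)\}$, where $\vartheta_0=\kappa y_*(1-\rho^2)/2$. Its mean square is $\frac12\eta^2(1+3\sin^2\vartheta_0)$. With Eq.~\eqref{eq:critical}, the bound \eqref{eq:upper} becomes
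\begin{equation}
\Pw(\mu_r)\le\Pw_1+\rho^2y_*^2\eta^2\big\{1-2\kappa\cos\chi_*+3(1+a\cos\chi_*)\sin^2\vartheta_0\big\}+O(\eta^3).
\label{eq:second}
\end{equation}

For the stated parameters, $a=\kappa b_1=7.2$ and $\kappa b_2=2.4$. The functions $F_{\kappa b_j}$ are even, so we take $y\ge0$. The choice $ay=3\pi/2$ shows that $m(7.2)<0.12$. Writing $\chi=\kappa b_jy$, the inequality $F_{\kappa b_j}(y)\le0.12$ requires
\[
|y-1|<0.35,\qquad|\cos\chi|<0.35,\qquad\sin\chi<0 .
\]
For $j=2$ these conditions are incompatible, because the first gives $0<\chi<3.24$. Thus $\Pw_1<\Pw_2$.

For $j=1$ they force $\chi_*=3\pi/2+x$ with $-0.04<x<0.36$. Equation~\eqref{eq:critical} reads $\chi_*(1+a\sin x)-a\cos x=0$. The left-hand side increases on this interval, is negative at $x=0.06$, and is positive at $x=0.08$. Hence $2\kappa\cos\chi_*=24\sin x>1.4$. Also $\vartheta_0=\pi+2x/3$, so the last term in the braces of Eq.~\eqref{eq:second} is less than $0.02$. The expression in braces is therefore negative. \hfill$\square$

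\section{Conclusion}
\label{sec:conclusion}

We have determined how far the power used by the feedback of Ref.~\onlinecite{Source} can be lowered, for the mean-field equation in the limit of weak coupling and small tolerance. On the OA manifold the minimum over all inputs is $\Pw_1$, and one added quadrature term attains it. The relative saving is $O((\epsilon\tau)^2)$ for short delays, while the saving factor is unbounded along a sequence of long delays. Over all admissible distributions, the infimum for small $\epsilon\tau$ is $\min\{\Pw_1,\Pw_2\}$. Since $m(a)=\cos^2\phi+2a\cos\phi\sin^2\phi+O(a^2)$, for fixed $\phi$ with $\sin2\phi\ne0$ and small $\epsilon\tau$, two clusters are cheaper under attractive coupling and the Poisson kernel is cheaper under repulsive coupling.

Three questions remain open. Our threshold $\kappa_0$ comes from a compactness argument, so we have no numerical value for it. The optimal distribution at long delays is unknown. Finally, our proofs do not cover finite populations without self-coupling, for which the M\"obius description is only approximate.

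\appendix

\section{Derivation of the averaging lemma}
\label{app:averaging}

We prove part (b) of Lemma~\ref{lem:avg} first. A feedback of the stated kind always exists. Indeed, the choice
\[
\mathcal F=e^{-i\phi}w(s-\kappa)-e^{i\alpha}\big\{i\rho y-(R-\rho)\big\}\frac{\nabla R}{|\nabla R|}
\]
gives $R'=-|\nabla R|(R-\rho)$ near $\Gamma$, and speed $\rho y$ on $\Gamma$.

Let $\mathcal F$ be any such feedback. Let $\mathcal M$ be the compact set of histories of $(p,e^{i\alpha})$ moving on $\Gamma$ with speed $\rho y$. The real input $u=2\re(\mathcal Fe^{i\nu s})$ gives
\[
v=\mathcal F+\bar{\mathcal F}e^{-2i\nu s},\qquad u^2=2|\mathcal F|^2+2\re(\mathcal F^2e^{2i\nu s}).
\]
Solutions near $\mathcal M$ are Lipschitz uniformly in $\nu$. Integration by parts and Gronwall's inequality show that, on a time interval of fixed length, the oscillating terms change the solution and $\int u^2ds$ by $O(1/\nu)$.

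Choose a time over which the averaged closed loop at least halves the distance to $\mathcal M$. The true distances at successive multiples of this time obey $d_{n+1}\le d_n/2+O(1/\nu)$. The solution thus eventually stays within $O(1/\nu)$ of $\mathcal M$. Over each subsequent period of the motion, or each unit interval if $y=0$, it follows a motion in $\mathcal M$ within $O(1/\nu)$. By Eq.~\eqref{eq:v}, its power tends to the right-hand side of Eq.~\eqref{eq:upper} as $\nu\to\infty$.

It remains to reach a neighborhood of $\mathcal M$. In the averaged equation $h$ can be prescribed freely, so a piecewise smooth open-loop $v$ leads to $\mathcal M$ in finite time. The real input $2\re(ve^{i\nu s})$ does the same up to $O(1/\nu)$, and this initial stage does not affect the long-run power. This proves (b), and in particular $\Pw(\mu)<\infty$.

For (a), choose $\delta_n\to0$, $\nu_n\to\infty$, and inputs $u_n$ that meet the tolerance $\delta_n$ with power at most $\Pw(\mu)+1/n$. Fix $T$. Averaging over the starting time shows that there are arbitrarily late times $s_n$ with
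\[
\int_{s_n}^{s_n+T}u_n^2\,ds+\sqrt T\int_{s_n-\kappa}^{s_n}u_n^2\,ds\le(T+\kappa\sqrt T)\big(\Pw(\mu)+2/n\big).
\]
Take $s_n$ so late that $|R-\rho|\le2\delta_n$ on this window, and shift it to $0$. The paths $p_n$ lie in a fixed compact set, as in the proof of Lemma~\ref{lem:curve}, and $|h_n|\le1+|u_n|$. By Eq.~\eqref{eq:mobius}, a subsequence of $(p_n,e^{i\alpha_n})$ converges uniformly on $[-\kappa,T]$, with $h_n\rightharpoonup h$ in $L^2$. The limit is a motion on $\Gamma$ with $\int_{-\kappa}^0|h|^2ds=O(\sqrt T)$.

On $[0,T]$ we have $u_ne^{-i\nu_n(s+s_n)}\rightharpoonup v$, where $v$ is the input \eqref{eq:v} of this motion. By the Riemann--Lebesgue lemma,
\[
0\le\int_0^T\big\{u_n-2\re(ve^{i\nu_n(s+s_n)})\big\}^2ds=\int_0^Tu_n^2\,ds-2\int_0^T|v|^2ds+o(1).
\]
Thus $2\int_0^T|v|^2ds\le(T+\kappa\sqrt T)\Pw(\mu)$, which proves (a).

\section{Derivation of the stability estimate}
\label{app:rigidity}

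Suppose that Lemma~\ref{lem:rigid} is false. Then there are admissible measures $\mu_n$ for which the left-hand side of Eq.~\eqref{eq:rigid} exceeds $nS_n$ for both values of $j$. Since $0\le e_2\le1$ and $\oint e_2\,d\ell=2\pi\rho$, the case $j=2$ gives $S_n\to0$. The same facts show that $\Gamma_n$ has length at least $2\pi\rho$. We will show that Eq.~\eqref{eq:rigid} holds for $j=1$ with a fixed constant along a subsequence, which is a contradiction.

\subsection{Choice of a limit}

Each $\Gamma_n$ contains a point where $\re g_n\ge0$. Otherwise $g_n$ would be nonzero on $\Gamma_n$ with winding number zero. But $g_n$ is a positive multiple of $\bar Q_n\bar W_n/W_n$, where $W_n$ winds once and $Q_n$ is holomorphic. Its winding number would therefore be at most $-2$.

Replacing $\mu_n$ by its image under a M\"obius map moves $\Gamma_n$ by a hyperbolic isometry. It preserves $R$ and $g$, which depend only on the current distribution up to rotation. We may thus assume that the chosen point is $p=0$. Pass to a weak limit $\mu$ of a subsequence. The functions $H_n$, $W_n$, and $c_n$ converge locally uniformly with all derivatives. The limit has $R(0)=\rho$, so it is not a point mass, and it satisfies $\re g(0)\ge0$.

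Parametrize $\Gamma_n$ periodically by arc length, starting from $0$. Its unit tangent is $ie^{i\gamma_n}W_n/\rho$. Since $S_n\to0$ and the lengths are bounded below, $\gamma_n\to0$ in $L^2$ on every bounded parameter interval. A subsequence therefore converges to a curve, defined on all of $\mathbb R$, with unit tangent $iW/\rho$. On this curve $R=\rho$ and $H=H(0)=0$.

\subsection{The limit is a Poisson kernel}

Let $B=\{H\le0\}$. This set is convex. As $\nabla H(0)\ne0$, zero is not the minimum of $H$, so $\partial B$ is smooth. The limiting curve covers a whole component of $\partial B$.

If $B$ accumulated at two points of the unit circle, fact (iii) would make $\mu$ a pair of equal atoms. This would give $g(0)=-1$, which is excluded. So $B$ accumulates at no more than one such point. In the Klein model $B$ is convex in the Euclidean sense, and $\partial B$ is a Jordan curve with at most one point removed. Hence $\partial B$ is connected, and $R=\rho$ on all of it.

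Next we show that $V$ is bounded on $B$. By Eq.~\eqref{eq:identities}, $R$ is nondecreasing along the gradient flow of $H$. A flow line starting in $B$ with $R>0$ therefore reaches $\partial B$, so $R\le\rho$ on $B$. If $B$ contains a disk of radius $t$, the divergence theorem for $\nabla H$ gives
\[
2\pi(\cosh t-1)\le2\pi\rho\sinh t,\qquad\text{that is,}\quad\tanh(t/2)\le\rho .
\]
Every point of $B$ is thus within a fixed distance of $\partial B$. Since $H$ is Lipschitz, both $H$ and $V$ are bounded on $B$.

The function $V$ is superharmonic and constant on $\partial B$. The minimum principle for bounded superharmonic functions on a bounded plane domain allows finitely many exceptional boundary points~\cite{Ransford}. It gives $V\ge V(0)$ on $B$. If $V$ were not constant, Hopf's boundary lemma would make its outer normal derivative at $0$ strictly negative. That derivative equals $\rho\re g(0)\ge0$. So $V$ is constant on $B$, and $|g|^2=-\Delta V=0$ there. By fact (ii), $\mu$ is a Poisson kernel.

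\subsection{Estimate near a Poisson kernel}

After one more fixed M\"obius map, we may assume that $\mu$ is uniform. Then $W_n\to p$ locally with all derivatives, and the Jordan curves $\Gamma_n$ converge in $C^1$ to the circle $|p|=\rho$. Uniformly on $\Gamma_n$,
\[
\bar g_n=\frac{1-\rho^2}{\rho^2}\,p^2Q_n(p)\,(1+o(1)),\qquad dp=\frac{1-\rho^2}{2\rho}\,ip\,(1+o(1))\,d\ell .
\]
Cauchy's theorem gives $\oint p^3Q_n^2\,dp=0$, so $|\oint g_n^2\,d\ell|\le o(1)\oint|g_n|^2d\ell$. On the other hand,
\[
\tfrac12\big(|g_n|^2-\re g_n^2\big)=(\im g_n)^2=|1-g_n|^2\sin^2\gamma_n\le8(1-\cos\gamma_n).
\]
For large $n$ we conclude that
\[
\oint e_1^2\,d\ell\le\oint|g_n|^2d\ell\le17S_n .
\]

Finally, we use Carleman's inequality~\cite{Carleman}. For a function $Q$ holomorphic on a closed smooth Jordan domain, the integral of $|Q|^2$ with respect to Euclidean area is at most $(4\pi)^{-1}(\oint|Q|\,|dp|)^2$. The domains $\Omega_n$ stay in a fixed compact part of the disk and have bounded perimeter. Carleman's inequality and the Cauchy--Schwarz inequality therefore give
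\[
\int_{\Omega_n}|g_n|^2dA\le C'\oint|g_n|^2d\ell\le17C'S_n ,
\]
with $C'$ depending only on $\rho$. By Eq.~\eqref{eq:integrals}, this bounds $|\oint e_1\,d\ell|$ by a fixed multiple of $S_n$. We have reached the required contradiction, and Lemma~\ref{lem:rigid} is proved.

\end{document}
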